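\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AM}{\texttt{AbortMonitor}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{.94\columnwidth}{#1}}\end{center}}

\title{Many-Party Coin Flipping, Revisited:\\ Beating the Majority Protocol with One Honest Party}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\em majority protocol} [Awerbuch et al., 1985] lets $n$ parties flip a common coin in $r$ rounds with bias $O(n/\sqrt r)$, even when all but one of them are corrupted. The factor $n$ appears because every corrupted party can erase one vote by aborting. Better protocols are known when the parties are very few or when many of them are honest. For polynomially many parties and any number of corruptions, it has remained open whether the majority protocol is optimal.

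We show that it is not. Under standard cryptographic assumptions, we give a polynomial-time protocol with bias $O\big(n^{3/4}\sqrt{\log r}/\sqrt r\big)$. In particular, any constant bias is attainable in $O(n^{3/2}\log n)$ rounds, where the majority protocol needs $\Theta(n^2)$.

Our protocol adapts the per-record counters that Kaplan, Mansour, and Stemmer introduced for the sparse vector technique. Every party masks every vote with a little noise, and is charged for its noise only when the vote is aborted. An adversary that erases votes selectively must move the counter of the honest party. This enlarges that party's mask, and so hides the later votes from the adversary.
\end{abstract}

\section{Introduction}

Coin flipping~\cite{Blum81} is the task of producing a common random bit among parties who do not trust each other. In the {\em fair} version of the task, the honest parties must output a bit whatever the others do. They may not give up when somebody is caught cheating or stops responding. The quality of a protocol is measured by how far the corrupted parties can push this bit from uniform. Formally,

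\begin{definition}[\cite{Cleve86}]\label{def:cf}
An $n$-party protocol is a {\em coin-flipping protocol with bias $\alpha$} if the following hold, up to an error that is negligible in the security parameter.
\begin{enumerate}[itemsep=0pt]
\item If all parties are honest, then they output a common uniform bit.
\item For every polynomial-time adversary that corrupts at most $n-1$ parties, the honest parties output a common bit $b$, and $\left|\Pr[b=1]-\frac12\right|\leq\alpha$.
\end{enumerate}
\end{definition}

Cleve~\cite{Cleve86} proved that every $r$-round protocol has bias $\Omega(1/r)$. This is tight for two parties~\cite{MNS09} and nearly tight for three~\cite{HT17}. For many parties, the benchmark is a protocol of Awerbuch, Blum, Chor, Goldwasser, and Micali~\cite{ABCGM85} from 1985.

\paragraph{The majority protocol.}
It is easy to flip a coin {\em unfairly}. The adversary sees the coin first and may abort, and if it does then one corrupted party is exposed. The majority protocol adds up $m=\Theta(r)$ such coins, which we call {\em votes}.

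\algbox{
{\bf Protocol \texttt{Majority} (informal)}
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item For $i=1,\dots,m$:
\begin{enumerate}[itemsep=0pt,topsep=0pt]
\item Unfairly flip a vote $\xi_i\in\{-1,1\}$.
\item If a party aborts, then delete that party and discard the vote.
\end{enumerate}
\item Output the sign of the sum of the remaining votes.
\end{enumerate}}

The sum of all votes has standard deviation $\sqrt m$, and the adversary can discard at most $n-1$ of them. The bias is therefore $O(n/\sqrt r)$. An adversary that discards unfavorable votes attains this bound, so a small constant bias costs $\Theta(n^2)$ rounds.

Buchbinder, Haitner, Levi, and Tsfadia~\cite{BHLT17} improved on this protocol for $n\leq\frac12\log\log r$, and listed the case of more parties among their open problems. Beimel, Haitner, Makriyannis, and Omri~\cite{BHMO18} then showed that for $n=r^{\Omega(1)}$ every protocol has bias $\tilde\Omega(1/\sqrt r)$. In this range, then, the majority protocol depends on $r$ in essentially the right way, and what remains in question is the factor $n$.

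\subsection{Our contributions}

An adversary that controls $n-1$ parties can abort $n-1$ times, and no protocol can prevent that. Must each of these aborts be worth a full vote? We show that all of them together can be made worth only $\tilde O(n^{3/4})$ votes.

\begin{theorem}\label{thm:intro}
Assume that enhanced trapdoor permutations and collision-resistant hash functions exist. For all $n,r\geq2$ that are polynomially bounded in the security parameter, there is a polynomial-time, $r$-round, $n$-party coin-flipping protocol with bias
$$O\left(\frac{n^{3/4}\sqrt{\log r}}{\sqrt r}\right).$$
\end{theorem}

This improves on the majority protocol whenever $n=\omega(\log^2 r)$ and the bound is nontrivial. For example, when $n=\sqrt r$ the majority protocol has constant bias, and ours has bias $\tilde O(r^{-1/8})$. To our knowledge, this is the first protocol that reaches a small constant bias against $n-1$ corruptions in $o(n^2)$ rounds. It uses a broadcast channel, and it needs no trusted setup and no timing assumption. The cryptographic assumptions serve only to provide signatures and constant-round secure computation with identifiable abort.

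\subsubsection{Our protocol}

Our starting point is algorithm \texttt{ThresholdMonitor} of Kaplan, Mansour, and Stemmer~\cite{KMS21}, a variant of the sparse vector technique~\cite{DNRRV09} from differential privacy. The classical technique answers a stream of queries with $\bot$ or $\top$, and its cost grows with the total number of $\top$ answers. \texttt{ThresholdMonitor} instead keeps a counter for each record. It adds the record's contribution to this counter only in $\top$ rounds, and it silences a record whose counter has become large. The cost to any one individual is then bounded, however many $\top$ answers there are.

The majority protocol also pays for its total number of bad rounds, and we apply the same remedy. The individuals are the parties, a $\top$ is an aborted vote, and the contribution of a party is a noise value that it attaches to the vote. We use Gaussian votes, and we write $\sigma(c)\approx\eps\cdot(1+c^2/n)$ for a small parameter $\eps$.

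\algbox{
{\bf Protocol \AM{} (simplified)}
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item Every party $p$ has a public counter $c(p)$, initially zero.
\item For $i=1,\dots,m$:
\begin{enumerate}[itemsep=0pt,topsep=0pt]
\item Every party $p$ receives a private noise $g_p\sim\NN(0,1)$. Its {\em mask} is $\sigma(c(p))\cdot g_p$.
\item Unfairly reveal the sum of all the masks and a fresh vote $\xi\sim\NN(0,1)$.
\item The parties publish their noises. Whoever aborts or stays silent is deleted.
\item If Step (b) succeeded ($\bot$), then subtract the published masks and record the result.
\item Otherwise ($\top$), discard the vote and add $g_p$ to $c(p)$ for every remaining party $p$.
\end{enumerate}
\item Output the sign of the sum of the recorded values.
\end{enumerate}}

\begin{remark}
We use the accounting method of~\cite{KMS21}, and not their privacy theorem. The method needs two changes. Our counters are signed. Also, a party with a large counter cannot be deleted, since it may be the only honest one. We enlarge its mask instead, which reduces the weight of its future contributions.
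\end{remark}

We now sketch the analysis, ignoring logarithmic factors. Fix an honest party $h$ and write $\sigma_h=\sigma(c(h))$. The adversary can move the final sum in two ways. It can {\em discard} a vote in Step (b), after seeing $\xi+\sigma_hg_h$. It can also {\em withhold} a noise in Step (c), which leaves the corresponding mask in the sum. Either action costs it a party. Large masks make discarding ineffective and withholding profitable, and small masks do the opposite. Ideally only $h$ would have a large mask, but the protocol does not know who $h$ is.

\medskip\noindent
{\bf First challenge.} {\em The honest party never sees a discarded vote. How can its counter reflect the damage?}

\medskip\noindent
{\bf Resolution.} The random variables $\xi+\sigma_hg_h$ and $\xi-g_h/\sigma_h$ are jointly Gaussian and uncorrelated, and hence independent. The adversary decides on the basis of the first, so its decision does not affect the distribution of the second. Summing over the at most $n$ discarded votes gives
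$$\sum_{\top}\xi\;=\;\sum_{\top}\frac{g_h}{\sigma_h}\;\pm\;\frac{\sqrt n}{\eps}.$$
We call the sum on the right the {\em charge} of $h$. Since $g_h$ is the increment of $c(h)$, the charge is a Riemann sum for $\int dc/\sigma(c)$. This integral is $O(\sqrt n/\eps)$ over the whole real line, so the charge is bounded wherever the adversary drives the counter.

\medskip\noindent
{\bf Second challenge.} {\em The adversary knows the noises of the corrupted parties. Can it time its aborts so that all of their masks grow, and then withhold them?}

\medskip\noindent
{\bf Resolution.} An abort adds a whole Gaussian vector to the vector of counters, and the adversary can only choose the iteration in which this happens. In every iteration, the new vector is nearly orthogonal to the current one. It follows that after $n$ aborts we still have $\sum_pc(p)^2\lesssim n^2$, and so $\sum_p\sigma(c(p))\lesssim\eps n$. Some masks may become large, but their total size stays comparable to what it was at the start.

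\medskip
Discarding thus gains about $\sqrt n/\eps$, and withholding gains about $\eps n$. Taking $\eps=n^{-1/4}$ balances the two at $n^{3/4}$.

\begin{example}
For intuition, consider the adversary that discards a vote whenever $\xi+\sigma_hg_h<0$. At first $\sigma_h\approx n^{-1/4}$, so it sees the votes almost exactly and gains a constant from each abort. Each abort also moves $c(h)$ by about $-\sigma_h$ in expectation. After roughly $n^{3/4}$ aborts the counter passes $-\sqrt n$, and the mask of $h$ starts to grow. It soon dominates the vote. Most of the adversary's parties are still available at that point, but it spends them almost blindly.
\end{example}

\subsubsection{Limits of masking}

One may hope that a cleverer rule for the mask sizes would do better. In Section~\ref{sec:limit} we show that, for $m\geq n^{3/2}$, every rule that chooses the mask sizes from the public transcript admits an attack with bias $\Omega(n^{3/4}/\sqrt m)$. This lower bound applies only to protocols of the form above. We do not determine the optimal dependence on $n$ for general protocols. For $n=r^{\Omega(1)}$, Theorem~\ref{thm:intro} narrows the gap to the lower bound of~\cite{BHMO18} from $\tilde O(n)$ to $\tilde O(n^{3/4})$.

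\subsection{Related work}

The closest protocols are those of Haitner and Tsfadia~\cite{HT17} and of Buchbinder et al.~\cite{BHLT17}. They also modify the majority protocol so that the adversary sees only a noisy version of the next vote. The latter has bias $O\big(n^42^n\sqrt{\log r}\,/\,r^{1/2+1/(2^{n-1}-2)}\big)$ for $n\leq\frac12\log\log r$. These works reduce the value of every single abort. In our protocol a single abort may be worth a full vote, and only the total is controlled.

Better bounds are known when a constant fraction of the parties is honest~\cite{BOO15,AO16,CHOR18}. Fair coin flipping against $n-1$ corruptions is also possible from delay functions~\cite{BCDG26}. That result relies on a limit on how fast the adversary can compute, and so lies outside the model of Cleve that we study.

Identifying an individual by correlating her private noise with an adversary's decisions is the principle behind fingerprinting codes and tracing attacks~\cite{BS98,Tardos03,SU15,DSSUV15}. Here the individual being traced is the honest party. Correlation scores have also been used in Byzantine agreement, with a large honest majority, to exclude or down-weight parties who manipulate a shared coin~\cite{KS16,HPZ23}.

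\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We identify the parties with $[n]=\{1,\dots,n\}$ and denote the security parameter by $\kappa$. Communication is synchronous and uses a broadcast channel. The adversary is malicious and chooses whom to corrupt in advance. It is also {\em rushing}: in every round it sees the honest messages before sending its own. We write $\|\cdot\|$ for the Euclidean norm.

\paragraph{The Gaussian distribution.}
If $Z\sim\NN(0,v)$, then $\E[e^{\lambda Z}]=e^{\lambda^2v/2}$ and $\Pr[Z>t]\leq e^{-t^2/(2v)}$ for $t\geq0$. The density of $Z$ is at most $1/\sqrt{2\pi v}$. A coordinate of a Gaussian vector that is uncorrelated with each of the other coordinates is independent of all of them jointly.

\paragraph{Secure computation with identifiable abort.}
In an {\em ideal call with identifiable abort}, a trusted party collects inputs, evaluates a randomized functionality, and shows the adversary the outputs of the corrupted participants. The adversary then has two options. It may let the honest participants receive their outputs. Alternatively, it may {\em abort} by naming a corrupted participant, and then the honest participants receive only this name. The following theorem is due to Pass, in the variant with identifiable abort given by Beimel, Omri, and Orlov.

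\begin{theorem}[\cite{Pass04,BOO15}]\label{thm:mpc}
Assume that enhanced trapdoor permutations and collision-resistant hash functions exist. Then every polynomial-time multiparty functionality can be securely computed with identifiable abort, against any number of corruptions, in a constant number of rounds. The constant does not depend on the functionality or on the number of parties.
\end{theorem}

\paragraph{The idealized model.}
We first work in a model with exact real numbers and a trusted party, whose calls are subject to identifiable abort. The trusted party remembers the values that it hands out. A party that is asked to publish such a value can either publish it correctly or stay silent. The adversary may be computationally unbounded. Section~\ref{sec:plain} removes these idealizations.

\section{Protocol \AM{} and its Analysis}\label{sec:main}

The full protocol is given below. The set $A$, the counters, and the sum $X$ are determined by public information, so the honest parties always agree on them and on the output. An honest party is never deleted.

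\algbox{
{\bf Protocol \AM}\\[0.3em]
{\bf Parameters:} Number of parties $n\geq2$, number of iterations $m$, failure probability $\beta\in(0,1)$.
\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item Let $\eps=n^{-1/4}$, $\;L=\ln(4nm/\beta)$, $\;M=2nL$, and $\;\sigma(c)=\eps\left(1+c^2/M\right)$.
\item Set $A\leftarrow[n]$ and $X\leftarrow0$, and set $c(p)\leftarrow0$ for every party $p$.
\item For $i=1,\dots,m$, let $\sigma_{i,p}=\sigma(c(p))$ for $p\in A$, and proceed as follows.
\begin{enumerate}[itemsep=2pt,topsep=1pt]
\item {\bf Deal.} The trusted party gives every $p\in A$ an independent private value $g_{i,p}\sim\NN(0,1)$. If this call is aborted, then delete the named party from $A$, set $a_i=\varnothing$, and skip to the next iteration.
\item {\bf Mix.} The trusted party samples $\xi_i\sim\NN(0,1)$ and gives all parties in $A$ the value
$$y_i=\xi_i+\sum_{p\in A}\sigma_{i,p}\,g_{i,p}.$$
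If this call is aborted, then delete the named party from $A$ and set $a_i=\top$. Otherwise set $a_i=\bot$.
\item {\bf Open.} Every $p\in A$ publishes $g_{i,p}$. Delete from $A$ all parties that stay silent.
\item If $a_i=\bot$, then set $X\leftarrow X+y_i-\sum_{p\in A}\sigma_{i,p}\,g_{i,p}$.
\item If $a_i=\top$, then set $c(p)\leftarrow c(p)+g_{i,p}$ for every $p\in A$.
\end{enumerate}
\item Output $1$ if $X>0$, and output $0$ otherwise.
\end{enumerate}}

If all parties are honest then $X=\sum_i\xi_i$, and the output is uniform. We show that no adversary can move $X$ far from this sum. For the analysis we regard $\xi_i$ as sampled in every iteration, even when $a_i=\varnothing$.

\begin{theorem}\label{thm:main}
Consider an execution of \AM{} in the idealized model, with any adversary that corrupts at most $n-1$ parties. With probability at least $1-\beta$, the final value of $X$ satisfies
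$$\left|X-\sum_{i=1}^m\xi_i\right|\leq15\,n^{3/4}\sqrt L.$$
Consequently, the bias of the protocol is at most $6\,n^{3/4}\sqrt{L/m}+\beta$.
\end{theorem}

\begin{proof}
Fix an adversary and an honest party $h$. By conditioning on its coins, we may take the adversary to be deterministic. Every iteration with $a_i\neq\bot$ deletes a party, so there are fewer than $n$ such iterations.

\begin{notation}
Let $A_i$ be the set $A$ at the start of iteration $i$, and let $A_{m+1}$ be its final value. Let $g_i\in\R^n$ have entries $g_{i,p}$ for $p\in A_i$, and zero elsewhere. Define $c_0=0$ and
$$c_i=\sum_{j\leq i:\;a_j=\top}g_j\;\in\R^n.$$
\end{notation}

For $p\in A_i$, the counter of $p$ at the start of iteration $i$ is $c_{i-1}(p)$, and so $\sigma_{i,p}=\sigma(c_{i-1}(p))$. If $p$ is deleted in a $\top$ iteration, then our vector includes one last increment that the protocol does not perform. This is harmless, since the protocol never uses that counter again.

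In a $\bot$ iteration, $X$ increases by $\xi_i$ plus the masks of the parties that stay silent. Hence
\begin{equation}\label{eq:split}
X-\sum_{i=1}^m\xi_i\;=\;W-\sum_{i:\;a_i\neq\bot}\xi_i,
\qquad\text{where}\qquad
W=\sum_{i:\;a_i=\bot}\;\;\sum_{p\in A_i\setminus A_{i+1}}\sigma_{i,p}\,g_{i,p}.
\end{equation}
We split the lost votes into a part that is visible in the counter of $h$ and a residual.

\begin{definition}
The {\em charge} of $h$, and the {\em residual} of iteration $i$, are
$$
Q=\sum_{i:\;a_i=\top}\frac{g_{i,h}}{\sigma_{i,h}}
\qquad\text{and}\qquad
R_i=\begin{cases}
\xi_i-g_{i,h}/\sigma_{i,h}&\text{if }a_i=\top,\\
\xi_i&\text{if }a_i=\varnothing,\\
0&\text{if }a_i=\bot.
\end{cases}
$$
\end{definition}

With this definition, Equality~(\ref{eq:split}) becomes
\begin{equation}\label{eq:three}
X-\sum_{i=1}^m\xi_i\;=\;W-Q-\sum_{i=1}^mR_i.
\end{equation}
Consider the following three events.

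\algbox{
\begin{align*}
\text{\bf Event $\boldsymbol{E_1}$:}&\qquad |g_{i,p}|\leq\sqrt{2L}\quad\text{for all $i\in[m]$ and $p\in A_i$}\\[0.3em]
\text{\bf Event $\boldsymbol{E_2}$:}&\qquad \langle c_{i-1},g_i\rangle\leq\sqrt{2L}\cdot\|c_{i-1}\|\quad\text{for all $i\in[m]$}\\[0.3em]
\text{\bf Event $\boldsymbol{E_3}$:}&\qquad \Big|\sum\nolimits_{i=1}^mR_i\Big|\leq\sqrt{2M}/\eps
\end{align*}}

\begin{lemma}\label{lem:events}
Events $E_1,E_2,E_3$ occur together with probability at least $1-\beta$.
\end{lemma}

Events $E_1$ and $E_2$ follow from a union bound over all iterations, so it does not matter which iterations the adversary aborts. Event $E_3$ rests on the independence described in the introduction. The proof of Lemma~\ref{lem:events} appears in Appendix~\ref{app:events}. The other two terms in Equality~(\ref{eq:three}) are bounded by deterministic arguments.

\begin{lemma}\label{lem:charge}
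If $E_1$ occurs, then $|Q|\leq\frac{\pi+1}{2}\cdot\sqrt M/\eps$.
\end{lemma}

\begin{lemma}\label{lem:masks}
If $E_1$ and $E_2$ occur, then $|W|\leq7\eps n\sqrt{2L}$.
\end{lemma}

We finish the proof of the theorem before proving these two lemmas. Suppose that all three events occur. Note that $\sqrt M/\eps=\eps n\sqrt{2L}=n^{3/4}\sqrt{2L}$. Equality~(\ref{eq:three}) therefore gives
$$
\left|X-\sum_{i=1}^m\xi_i\right|\;\leq\;\left(7+\frac{\pi+1}{2}+\sqrt2\right)n^{3/4}\sqrt{2L}\;\leq\;15\,n^{3/4}\sqrt L.
$$
Denote the last expression by $B$. The sum $\sum_i\xi_i$ includes the lost votes, so its distribution is $\NN(0,m)$ whatever the adversary does. Thus
$$
\Pr[X>0]\;\leq\;\Pr\Big[\sum_i\xi_i>-B\Big]+\beta\;\leq\;\frac12+\frac{B}{\sqrt{2\pi m}}+\beta,
$$
and the same bound holds for $\Pr[X\leq0]$. The bound on the bias follows since $15/\sqrt{2\pi}<6$.
\end{proof}

We now prove the two deterministic lemmas. The first uses the fact that $\sigma$ grows fast enough for $1/\sigma$ to be integrable.

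\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Define
$$\phi(c)=\frac{\sqrt M}{\eps}\cdot\arctan\left(\frac{c}{\sqrt M}\right).$$
Then $\phi(0)=0$ and $|\phi(c)|\leq\frac\pi2\sqrt M/\eps$. Moreover,
$$
\phi'(c)=\frac1{\sigma(c)}
\qquad\text{and}\qquad
|\phi''(c)|=\frac{1}{\eps\sqrt M}\cdot\frac{2|c|/\sqrt M}{(1+c^2/M)^2}\leq\frac1{\eps\sqrt M}.
$$
If $a_i=\top$, then $c_i(h)=c_{i-1}(h)+g_{i,h}$ and $1/\sigma_{i,h}=\phi'(c_{i-1}(h))$. By Taylor's theorem,
$$
\left|\phi(c_i(h))-\phi(c_{i-1}(h))-\frac{g_{i,h}}{\sigma_{i,h}}\right|\leq\frac{g_{i,h}^2}{2\eps\sqrt M}.
$$
The counter does not change in any other iteration, so the differences of $\phi$ telescope when we sum over the $\top$ iterations. There are fewer than $n$ of these, and so Event $E_1$ gives $\sum_{i:\,a_i=\top}g_{i,h}^2\leq2nL=M$. We conclude that
$$
|Q|\;\leq\;|\phi(c_m(h))|+\frac{M}{2\eps\sqrt M}\;\leq\;\frac{\pi+1}{2}\cdot\frac{\sqrt M}{\eps}.
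$$
\end{proof}

The second lemma uses the fact that $\sigma$ grows only quadratically.

\begin{proof}[Proof of Lemma~\ref{lem:masks}]
We first bound the vector of counters, and then the withheld masks.

\paragraph{The counters.}
Let $z_i=\|c_i\|/\sqrt{2L}$ and $Z=\max_iz_i$. Event $E_1$ implies that $\|g_i\|^2\leq2nL$. If $a_i=\top$, then $\|c_i\|^2=\|c_{i-1}\|^2+2\langle c_{i-1},g_i\rangle+\|g_i\|^2$, and so by Event $E_2$,
$$z_i^2\;\leq\;z_{i-1}^2+2z_{i-1}+n\;\leq\;z_{i-1}^2+2Z+n.$$
In all other iterations $z_i=z_{i-1}$. Since $z_0=0$ and there are fewer than $n$ iterations with $a_i=\top$, we get $Z^2\leq n(2Z+n)$. This means that $Z\leq(1+\sqrt2)n$. Hence $\|c_m\|^2\leq2L(1+\sqrt2)^2n^2\leq6nM$, and
\begin{equation}\label{eq:total}
\sum_{p=1}^n\sigma(c_m(p))\;=\;\eps\left(n+\frac{\|c_m\|^2}{M}\right)\;\leq\;7\eps n.
\end{equation}

\paragraph{The withheld masks.}
A party $p$ appears in the sum defining $W$ at most once, namely if it is deleted in an iteration $i$ with $a_i=\bot$. Its coordinate of the counter vector changes neither in that iteration nor afterwards. Thus $\sigma_{i,p}=\sigma(c_{i-1}(p))=\sigma(c_m(p))$. By Event $E_1$ and Inequality~(\ref{eq:total}),
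$$|W|\;\leq\;\sqrt{2L}\cdot\sum_{p=1}^n\sigma(c_m(p))\;\leq\;7\eps n\sqrt{2L}.$$
\end{proof}

\subsection{Removing the trusted party}\label{sec:plain}

Theorem~\ref{thm:intro} follows from Theorem~\ref{thm:main} by standard transformations. We round all numbers to finite precision, let Deal sign the noises that it hands out, and implement Deal and Mix using Theorem~\ref{thm:mpc}. Every iteration then takes a constant number of rounds, so we can take $m=\Theta(r)$ and $\beta=1/m$. Appendix~\ref{app:plain} contains the details.

\section{Limits of Masking}\label{sec:limit}

In this section we show that changing the rule for the mask sizes can save at most the factor $\sqrt L$ in Theorem~\ref{thm:main}.

\begin{definition}
A {\em masking protocol} is a protocol in the idealized model that is identical to \AM, except that the scales $\sigma_{i,p}\geq0$ are arbitrary functions of the public transcript of the first $i-1$ iterations.
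\end{definition}

\begin{theorem}\label{thm:limit}
For all sufficiently large $n$ and all $m\geq n^{3/2}$, every masking protocol has bias $\Omega(n^{3/4}/\sqrt m)$.
\end{theorem}

The attack withholds a mask whenever some mask is large. When all masks are small, it discards votes with only a slight preference for negative ones, so that its decisions reveal little about the identity of the honest party.

\begin{proof}
Let $\eps=n^{-1/4}$ and $T=\lfloor n/8\rfloor$. The adversary draws $h\in[n]$ uniformly and corrupts everyone else. In each iteration $i\leq T$, its {\em target} is the party $p\in A_i$ with the largest scale $\sigma_{i,p}$, with ties broken by index. It acts as follows.
\begin{enumerate}[itemsep=0pt]
\item If $p=h$, then it {\em gives up} and behaves honestly from now on.
\item Otherwise, if $\sigma_{i,p}\geq\eps$, then $p$ stays silent in Open if and only if $g_{i,p}>0$.
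\item Otherwise, $p$ aborts Mix with probability $\frac12\big(1-\eps\sin(\xi_i+\sigma_{i,h}g_{i,h})\big)$. The adversary obtains $\xi_i+\sigma_{i,h}g_{i,h}$ by subtracting its own masks from $y_i$.
\end{enumerate}
After iteration $T$ the adversary behaves honestly.

\paragraph{The probability of giving up.}
Consider a reference experiment that omits Case~1, controls all parties, and uses $\sin(\xi_i)$ in Case~3. Its execution is independent of $h$, so $h$ is one of its targets with probability at most $T/n\leq1/8$.

Stop both experiments when $h$ first becomes the target, or after $T$ iterations, and record $h$, all the Gaussians, and all the decisions. The two stopped experiments differ only in the abort probability of Case~3. Denote it by $q$ in the attack and by $q'$ in the reference experiment. In Case~3 we have $\sigma_{i,h}<\eps$, and so $|q-q'|\leq\eps^2|g_{i,h}|/2$. Also, $q'(1-q')\geq1/8$ for $n\geq4$. The KL divergence between the two decisions is therefore at most
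$$\frac{(q-q')^2}{q'(1-q')}\;\leq\;2\eps^4g_{i,h}^2\;=\;\frac{2g_{i,h}^2}{n}.$$
By the chain rule, the divergence between the stopped experiments is at most $2T/n\leq1/4$. By Pinsker's inequality, the adversary gives up with probability at most $1/8+\sqrt{1/8}<1/2$.

\paragraph{The gain.}
For $i\leq T$, define $Y_i=\xi_i$ if the adversary has given up, $Y_i=\xi_i+\eps\max\{g_{i,p},0\}$ in Case~2, and $Y_i=\xi_i\cdot\one\{a_i=\bot\}$ in Case~3. The increment of $X$ in iteration $i$ is at least $Y_i$.

Condition on the past, which determines the case that applies. The second moment of $Y_i$ is at most $2$. Its mean $\mu_i$ is zero after giving up, and is $\eps/\sqrt{2\pi}$ in Case~2. In Case~3, Gaussian integration by parts gives
$$
\mu_i=\frac\eps2\,\E\big[\xi_i\sin(\xi_i+\sigma_{i,h}g_{i,h})\big]
=\frac\eps2\,\E\big[\cos(\xi_i+\sigma_{i,h}g_{i,h})\big]
=\frac\eps2\,e^{-(1+\sigma_{i,h}^2)/2}\geq\frac\eps6.
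$$
Write $\sum_{i\leq T}Y_i=\mu+N$, where $\mu=\sum_{i\leq T}\mu_i$. Then $\mu\geq0$ always, and $\mu\geq\eps T/6$ with probability at least $1/2$. Since $N$ is a sum of martingale differences, $\E|N|\leq\sqrt{2T}$.

The remaining iterations add to $X$ an independent Gaussian with standard deviation $s=\sqrt{m-T}$. Let $\Phi$ be the standard Gaussian distribution function, which is increasing and $1$-Lipschitz. Then
$$
\Pr[X>0]\;\geq\;\E\left[\Phi\left(\frac{\mu+N}{s}\right)\right]\;\geq\;\frac12+\frac12\left(\Phi\left(\frac{\eps T}{6s}\right)-\frac12\right)-\frac{\sqrt{2T}}{s}.
$$
As $m\geq n^{3/2}$, we have $\eps T/(6s)\leq1$, so the middle term is $\Omega(n^{3/4}/\sqrt m)$. The last term is $O(\sqrt{n/m})$, which is of lower order. By averaging, the same bias is attained for some fixed $h$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:events}}\label{app:events}

Let $\HH_i$ denote the history $(g_1,\xi_1,\dots,g_i,\xi_i)$. Since the adversary is deterministic, $\HH_{i-1}$ determines $A_i$, the vector $c_{i-1}$, and the scales $\sigma_{i,p}$. Conditioned on $\HH_{i-1}$, the variables $\xi_i$ and $(g_{i,p})_{p\in A_i}$ are independent standard Gaussians.

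\begin{claim}\label{claim:E12}
$\Pr[\,\overline{E_1}\,]\leq2nm\,e^{-L}$ and $\Pr[\,\overline{E_2}\,]\leq m\,e^{-L}$.
\end{claim}

\begin{proof}
Each of the at most $nm$ noises exceeds $\sqrt{2L}$ in absolute value with probability at most $2e^{-L}$. Conditioned on $\HH_{i-1}$, the inner product $\langle c_{i-1},g_i\rangle$ is a centered Gaussian with variance at most $\|c_{i-1}\|^2$. It therefore exceeds $\sqrt{2L}\,\|c_{i-1}\|$ with probability at most $e^{-L}$. Both statements follow from a union bound.
\end{proof}

\begin{claim}\label{claim:E3}
$\Pr[\,\overline{E_3}\,]\leq2e^{-L}$.
\end{claim}

\begin{proof}
Fix $i$ and $\lambda\in\R$, and condition on $\HH_{i-1}$. We consider the two kinds of aborts separately.

When the adversary decides whether to abort Deal, the only new values it has seen are noises of corrupted parties. The event $a_i=\varnothing$ is thus independent of $\xi_i$. As $\eps\leq1$,
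$$
\E\left[\one\{a_i=\varnothing\}\cdot e^{\lambda R_i}\right]=\Pr[a_i=\varnothing]\cdot e^{\lambda^2/2}\leq\Pr[a_i=\varnothing]\cdot e^{\lambda^2/\eps^2}.
$$

The decision to abort Mix is made before $h$ publishes its noise. The event $a_i=\top$ is thus determined by $y_i$ and $(g_{i,p})_{p\neq h}$. Let $\zeta_i=\xi_i-g_{i,h}/\sigma_{i,h}$. This variable is jointly Gaussian with $y_i$ and $(g_{i,p})_{p\neq h}$. It is uncorrelated with $g_{i,p}$ for every $p\neq h$, and
$$\operatorname{Cov}(\zeta_i,y_i)=1-\frac{\sigma_{i,h}}{\sigma_{i,h}}=0.$$
Hence $\zeta_i$ is independent of the event $a_i=\top$. Its variance is $1+1/\sigma_{i,h}^2\leq2/\eps^2$, because $\sigma_{i,h}\geq\eps$. Therefore,
$$
\E\left[\one\{a_i=\top\}\cdot e^{\lambda R_i}\right]=\Pr[a_i=\top]\cdot\E\left[e^{\lambda\zeta_i}\right]\leq\Pr[a_i=\top]\cdot e^{\lambda^2/\eps^2}.
$$

Finally, $R_i=0$ when $a_i=\bot$. Adding up the three cases, we obtain
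$$
\E\left[\left.\exp\left(\lambda R_i-\frac{\lambda^2}{\eps^2}\cdot\one\{a_i\neq\bot\}\right)\;\right|\;\HH_{i-1}\right]\leq1.
$$
Both $R_i$ and $a_i$ are determined by $\HH_i$, so the product of these exponentials over all $i$ has expectation at most $1$. Since fewer than $n$ iterations have $a_i\neq\bot$, it follows that $\E\left[\exp\left(\lambda\sum_iR_i\right)\right]\leq\exp(\lambda^2n/\eps^2)$. Markov's inequality with $\lambda=\pm t\eps^2/(2n)$ now gives
$$
\Pr\left[\Big|\sum\nolimits_iR_i\Big|>t\right]\leq2\exp\left(-\frac{t^2\eps^2}{4n}\right).
$$
For $t=\sqrt{2M}/\eps=2\sqrt{nL}/\eps$, the right-hand side is $2e^{-L}$.
\end{proof}

By Claims~\ref{claim:E12} and~\ref{claim:E3}, the probability that one of the three events fails is at most $(2nm+m+2)e^{-L}\leq4nm\,e^{-L}=\beta$. This proves Lemma~\ref{lem:events}.

\section{Proof of Theorem~\ref{thm:intro}}\label{app:plain}

We may assume that $r\geq n$ and that $r$ exceeds a large constant. Otherwise the claimed bound is $\Omega(1)$, and it is met by letting one party broadcast the output bit, with a default value if it fails to do so. We set $\beta=1/m$ and remove the idealizations one at a time.

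\paragraph{Finite precision.}
Let $\gamma=2^{-\kappa}$. In polynomial time one can sample a rational number that, under a suitable coupling, is within $\gamma^2$ of a standard Gaussian except with negligible probability. In the {\em discrete} protocol, the trusted party uses independent samples of this kind in place of the $g_{i,p}$ and the $\xi_i$. The scales are computed from the counters by a fixed deterministic procedure with error at most $\gamma^2$. The value announced in Mix is rounded to the nearest multiple of $\gamma$.

Given an adversary for the discrete protocol, we construct one for the exact protocol. It converts each noise that it sees into a discrete sample using the coupling, and it rounds each $y_i$ to the nearest multiple of $\gamma$. It passes these values to the given adversary and copies its decisions.

Couple the two executions. Except with negligible probability, all the Gaussians are at most $\kappa$ in absolute value and within $\gamma^2$ of their discrete versions. As long as the same decisions have been made in both executions, the counters differ by at most $n\gamma^2$. The two unrounded values in Mix then differ by at most ${\rm poly}(\kappa)\cdot\gamma^2$. They are rounded to the same number unless $y_i$ is this close to a rounding boundary. Conditioned on $\HH_{i-1}$ and $g_i$, the value $y_i$ is Gaussian with variance $1$, so this happens with probability at most ${\rm poly}(\kappa)\cdot\gamma$.

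By a union bound over the iterations, except with negligible probability all decisions agree and the final sums differ by at most ${\rm poly}(\kappa)\cdot\gamma$. The displacement bound of Theorem~\ref{thm:main} therefore holds for the discrete protocol up to negligible terms. So do the bound on the bias and the uniformity of the all-honest output.

\paragraph{Authenticating the noises.}
We next turn Deal and Mix into ordinary functionalities that keep no state. Deal generates a fresh key pair for a stateless signature scheme, which exists under our assumptions~\cite{Rompel90}. It gives the verification key to all parties in $A$, and it gives each $p$ its noise together with a signature on $(p,g_{i,p})$.

Mix is parameterized by the set $A$, the scales, and the verification key, all of which are public. It takes the signed noises as inputs. If some input is invalid, then it outputs the name of the first party with an invalid input, and this is treated as an abort by that party. Otherwise it samples the vote and outputs the rounded sum. In Open, a noise without a valid signature counts as silence.

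A polynomial-time adversary forges a signature with only negligible probability. Barring a forgery, a corrupted party can either use its true noise or be deleted, exactly as in the discrete protocol. An adversary for the discrete protocol can supply the remaining parts of the view by generating the keys and the signatures on its own. The bias thus changes by a negligible amount.

\paragraph{Implementing the calls.}
The protocol now makes at most $2m$ sequential ideal calls, with identifiable abort, to polynomial-time functionalities. Every honest party takes part in every call. We replace each call with the protocol of Theorem~\ref{thm:mpc}, run among the parties currently in $A$. By sequential composition~\cite{Canetti00}, for every polynomial-time adversary against the resulting protocol there is a polynomial-time adversary against the protocol with ideal calls, such that the outputs of the honest parties are computationally indistinguishable. Agreement and bias are therefore preserved up to negligible terms.

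Each iteration consists of two constant-round protocols and one broadcast round, so $m=\Theta(r)$ iterations fit in $r$ rounds. Since $n\leq r$, we have $L=\ln(4nm^2)=O(\log r)$. By Theorem~\ref{thm:main}, the bias is at most
$$
6\,n^{3/4}\sqrt{\frac Lm}+\frac1m\;=\;O\left(\frac{n^{3/4}\sqrt{\log r}}{\sqrt r}\right),
$$
which proves Theorem~\ref{thm:intro}.

\end{document}
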